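# On the Approximability of Highway and Bundle Pricing with Nearly Homogeneous Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoriev, van Loon and Uetz showed that highway pricing, and bundle pricing in general, can be approximated within essentially $1+\ln\alpha$, where $\alpha$ is the largest ratio between two customers' valuations per item. We ask how far this guarantee can be improved when $\alpha$ is close to 1. Assuming the Unique Games Conjecture (UGC), it is NP-hard to guarantee $1+c\ln\alpha$ on all highway instances, for every constant $c<1$. For $c<1/2$ the conjecture is not needed. In the hard instances $\alpha$ tends to 1, as it must, because the highway problem has a PTAS. For bundles of at most two items we obtain sharper bounds, valid for every fixed $\alpha=1+\varepsilon$ sufficiently close to 1. Under the UGC, it is NP-hard to improve on $1+\ln\alpha$ by more than $O(\varepsilon^2\log(1/\varepsilon))$. A randomized algorithm achieves an improvement of this order, up to a factor $(\log\log(1/\varepsilon))^2$.

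**Keywords:** Highway pricing, graph pricing, inhomogeneity, hardness of approximation, semidefinite programming.

## 1 Introduction

We study how a seller with unlimited supply should price items for single-minded customers, a model due to Guruswami et al. [8]. There is a set of items $I=\{1,\dots,m\}$ and a set of customers $J=\{1,\dots,n\}$. Customer $j$ wants a nonempty bundle $I_j\subseteq I$ and has a known valuation $v_j>0$ for it. Under nonnegative prices $p=(p_1,\dots,p_m)$, she is a *winner* if $\sum_{i\in I_j}p_i\le v_j$. A winner pays this sum, and any other customer pays nothing.

**Definition 1.** *In the bundle pricing problem we seek nonnegative prices that maximize the revenue, that is, the total payment. The highway problem is the special case in which the items are the segments of a path and each bundle is a sub-path.*

We write $\Pi$ for the maximum revenue. An algorithm has guarantee $\rho\ge1$ if its revenue, or its expected revenue if it is randomized, is at least $\Pi/\rho$. The *loss* on a customer is her valuation minus her payment. The loss of a price vector is the sum of these amounts.

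### 1.1 Related Work

The highway problem was proved weakly NP-hard by Briest and Krysta [3], and strongly NP-hard by Elbassioni et al. [4]. Grandoni and Rothvoß [6] gave a PTAS. The problem becomes harder if segments may be priced below cost: see [4] for APX-hardness, and Popat and Wu [16] for inapproximability within any constant under Khot's Unique Games Conjecture [11].

Our starting point is the work of Grigoriev, van Loon and Uetz [7], who parameterize instances by their inhomogeneity $\alpha$, defined below. They obtain the guarantee $1+\ln\alpha+\delta$ for any $\delta>0$ and arbitrary bundles. They also show that, for every $\varepsilon>0$, instances with $\alpha\le1+\varepsilon$ are weakly NP-hard on the highway and strongly NP-hard for general bundles, even under two monotonicity conditions. These hardness results concern exact optimization.

The case of bundles with at most two items is known as *graph pricing*. It is also the problem of setting tolls on a star. Balcan and Blum [1] gave a 4-approximation, and Krauthgamer et al. [13] used LP rounding for valuations in a small range. Under the UGC, Khandekar et al. [10] ruled out guarantees below 2 by a reduction from Maximum Acyclic Subgraph, and Lee [14] ruled out guarantees below 4. Both reductions use valuations of widely different magnitudes, so they do not apply to $\alpha$ near 1.

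A proof of the UGC appeared in a 2026 preprint [15]. Given that theorem, the assumption can be deleted from our statements. We keep it to show where it is used.

### 1.2 Motivation & Results

**Definition 2 (Inhomogeneity [7]).** *The average valuation of customer $j$ is $\bar v_j=v_j/|I_j|$. The inhomogeneity of an instance is $\alpha=\bar v_{\max}/\bar v_{\min}$.*

The guarantee $1+\ln\alpha$ is already achieved by a *flat rate*, one price for all items. Indeed, if $R$ is the revenue of the best flat rate, then
$$\Pi\le\sum_j v_j=\int_0^{\bar v_{\max}}\sum_{j:\,\bar v_j\ge t}|I_j|\,dt\le R+\int_{\bar v_{\min}}^{\bar v_{\max}}\frac Rt\,dt=(1+\ln\alpha)R .$$
When valuations are nearly homogeneous, the question is how much of the remaining margin a seller can collect by pricing items individually. The following example shows the basic obstacle: around a cycle of customers, the margin can be collected only by turning somebody away.

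*Example 1.* Let $2\le K\le k$ be integers. The items are $a_r,b_r$ for $r\in\mathbb Z_K$. For each $r$, there are $k$ *high* customers with bundle $\{a_r,b_r\}$ and valuation $k+1$, and $K$ *low* customers with bundle $\{a_r,b_{r+1}\}$ and valuation $k$. Thus $\alpha=1+1/k$, and the valuations sum to $Kk(k+K+1)$.

If some customer is not a winner, then neither are her copies, and the loss is at least $Kk$. Suppose instead that everybody wins. The low bundles partition the items, so the prices sum to at most $Kk$. The high bundles also partition the items, so the loss on the high customers is at least $Kk$. Hence $\Pi=Kk(k+K)$, which the flat rate $k/2$ attains.

Our first result is that, under the UGC and unless P = NP, no polynomial time algorithm for the highway problem has guarantee $1+c\ln\alpha$ for a constant $c<1$ (Theorem 1). So the coefficient of $\ln\alpha$ in the bound of [7] is optimal on the highway itself. For $c<1/2$ we do not need the UGC. The instances satisfy the monotonicity conditions of [7] and have polynomially bounded valuations, so the weak NP-hardness in [7] also becomes strong NP-hardness. There is no conflict with the PTAS, because in these instances $\alpha-1$ tends to zero as $m$ grows.

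Our second and third results concern bundles of at most two items and a *fixed* bound $\alpha=1+\varepsilon$ on the inhomogeneity, with $\varepsilon$ small. They are an algorithm (Theorem 2) and a nearly matching lower bound (Theorem 3). Assuming the UGC and NP $\not\subseteq$ BPP, they show that the best guarantee attainable in randomized polynomial time is
$$1+\ln\alpha-\varepsilon^2\big(\log(1/\varepsilon)\big)^{1-o(1)}\qquad(\varepsilon\to0).$$
For such bundles the bound of [7] can therefore be improved, but only in its second-order term.

## 2 Inapproximability of the highway problem with nearly homogeneous valuations

In MAXIMUM ACYCLIC SUBGRAPH we order the vertices of a loopless digraph so as to maximize the fraction of forward arcs. It is NP-hard to approximate within any constant factor below $3/2$ [2], and under the UGC within any constant factor below 2 [9]. We allow parallel arcs. Arc weights can then be removed by rounding, since the optimum is at least half the total weight.

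Because $\ln\alpha\le\alpha-1$, the next theorem also excludes the guarantee $1+c\ln\alpha$.

**Theorem 1.** *Let $\varepsilon>0$ and $0\le c<1$ be constants. If $c\ge1/2$, assume the UGC. Unless P = NP, no polynomial time algorithm for the highway problem has guarantee $1+c(\alpha-1)$, where $\alpha$ is the inhomogeneity of its input. This holds even on instances with the following properties:*

1. *$\alpha\le1+\varepsilon$, and there are only two distinct average valuations;*
2. *$v_j\le v_{j'}$ whenever $I_j\subseteq I_{j'}$;*
3. *$\bar v_j\ge\bar v_{j'}$ whenever $I_j\subseteq I_{j'}$;*
4. *the valuations are integers bounded by a polynomial in $m$.*

*Proof.* Let $G$ be a digraph with vertices $1,\dots,N$ and $M\ge1$ arcs, and let $\beta$ be the optimal fraction of forward arcs. By adding isolated vertices, we may assume that $N$ exceeds any given constant. Put
$$D=N^2,\qquad k=3N^3,\qquad \lambda=2D-N,\qquad \Lambda=2D+N .$$

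The highway has points $1,\dots,2D+N$, and segment $i$ joins points $i$ and $i+1$. We write $[s,t]$ for the sub-path from point $s$ to point $t$, which has length $t-s$. For each arc $(u,w)$ of $G$ we create a *group* of customers:

- $k$ *short* customers with average valuation $k+1$ on each of the four paths $[u,D+u]$, $[D+u,2D+u]$, $[w,D+w]$ and $[D+w,2D+w]$;
- four *long* customers with average valuation $k$ on the path $[u,2D+w]$.

Short paths have length $D$, and long paths have lengths between $\lambda$ and $\Lambda$. Since $\lambda>D$ and $k\lambda\ge(k+1)D$, the valuation is a nondecreasing function of the length, and the average valuation is a nonincreasing one. As $\alpha=1+1/k$, properties 1–4 hold.

Let $F=k\sum_j|I_j|$ be the revenue of the flat rate $k$, and let $S=4kDM$ be the total length requested by short customers. The valuations sum to $F+S$. Long customers request total length at most $4\Lambda M\le3S/k$, so
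$$F\le(k+3)S. \tag{1}$$

We describe a price vector by a function $y$ on the points, with $p_i=k+1-(y(i+1)-y(i))$. Every price vector has such a description. The price of $[s,t]$ is
$$(k+1)(t-s)-\big(y(t)-y(s)\big).$$
The large base rate allows $y$ to move in both directions, much as prices below cost do in [4, 16]. A short customer on $[s,t]$ wins if and only if $y(t)-y(s)\ge0$. A long customer wins if and only if $y(t)-y(s)\ge t-s$. In both cases, the loss on a winner is the slack in her inequality.

*From orderings to prices.* Let $\pi(u)\in\{1,\dots,N\}$ be the position of $u$ in an optimal ordering. Set
$$y(u)=y(D+u)=y(2D+u)=\Lambda\pi(u)\qquad(u=1,\dots,N),$$
and $y=0$ elsewhere. The prices are nonnegative because $\Lambda N\le k$.

All short customers pay their valuations. The long customers of a forward arc win, with loss at most $\Lambda N$ each. The loss on any other long customer is at most $k\Lambda$. Using $\beta\ge1/2$, the total loss is at most
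$$4k\Lambda(1-\beta)M+4\Lambda NM\le S\Big(2(1-\beta)+\frac1{2N}+\frac1{N^2}\Big).$$
Consequently,
$$\Pi\ge F+S\,(2\beta-1-1/N). \tag{2}$$

*From prices to orderings.* Take any price vector, with description $y$ and revenue $R$. For each vertex $u$, define
$$\sigma_u=y(2D+u)-y(u),\qquad h(u)=\frac{y(u)+y(2D+u)}{2\lambda}.$$
Let $\chi(x)=\min\{1,\max\{0,(1-x)/2\}\}$. We claim that the loss on the group of arc $(u,w)$ is at least
$$4k\lambda\,\chi\big(h(w)-h(u)\big). \tag{3}$$

If the long customers of the group do not win, the loss is at least $4k\lambda$. If a short customer does not win, the loss on her and her copies is $k(k+1)D\ge4k\lambda$. Otherwise all members win. Then $\sigma_u,\sigma_w\ge0$, and the loss on the short customers is $k(\sigma_u+\sigma_w)$. Since the long customers win,
$$\lambda\le y(2D+w)-y(u)=\lambda\big(h(w)-h(u)\big)+\tfrac12(\sigma_u+\sigma_w).$$
Thus $k(\sigma_u+\sigma_w)\ge2k\lambda\max\{0,1-h(w)+h(u)\}$, which proves the claim.

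Now draw $\theta$ uniformly from $[0,1)$ and sort the vertices by $\lfloor h(u)+\theta\rfloor$. Break all ties by increasing index or all by decreasing index, according to a fair coin. Arc $(u,w)$ is backward with probability exactly $\chi(h(w)-h(u))$.

Only $O(N)$ orderings can arise, so we can find the best among them and their reversals in polynomial time. Let $\beta'\ge1/2$ be its fraction of forward arcs. By (3), the total loss is at least $4k\lambda M(1-\beta')=S(2-1/N)(1-\beta')$. Hence
$$R\le F+S\,(2\beta'-1+1/N). \tag{4}$$

Finally, suppose that $\Pi\le(1+c/k)R$. By (1),
$$\Pi-R\le\frac ck(F+S)\le\Big(c+\frac1N\Big)S .$$
Together with (2) and (4), this gives $2(\beta-\beta')\le c+3/N$. As $\beta'\ge1/2$, we obtain
$$\beta\le(1+c+3/N)\,\beta' .$$
For large $N$, this factor is at most a constant below 2 if $c<1$, and at most a constant below $3/2$ if $c<1/2$. The theorem follows from [9] and [2], respectively. $\square$

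The theorem also applies to the two natural ways of measuring revenue against a trivial bound. For any instance, let $F=\bar v_{\min}\sum_j|I_j|$, and call the revenue minus $F$ the *gain*.

**Corollary 1.** *Assume the UGC and P $\ne$ NP. For the highway problem, neither the maximum gain nor the minimum loss can be approximated in polynomial time within any constant factor, even on instances with properties 1–4.*

*Proof.* Run a $C$-approximation for either objective. Let $R$ be the larger of its revenue and $F$, which the flat rate $\bar v_{\min}$ earns. In the first case $\Pi-R\le(1-1/C)(\Pi-F)$, and in the second $\Pi-R\le(1-1/C)(\sum_jv_j-R)$. Since $\sum_jv_j\le\alpha F$, both bounds are at most $(1-1/C)(\alpha-1)R$. This contradicts Theorem 1. $\square$

## 3 An improved approximation algorithm for bundles of two items

In this section every bundle has at most two items, and the inhomogeneity is at most $1+\varepsilon$ for a sufficiently small fixed $\varepsilon$. Constants in O-notation are absolute. As is customary for semidefinite rounding, we treat real arithmetic and Gaussian sampling as exact. Let
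$$L=\big\lfloor\tfrac12\log_2(1/\varepsilon)\big\rfloor,\qquad H=\lceil\log_2L\rceil+1 .$$

The algorithm first solves a semidefinite relaxation. If the relaxation has a large loss, the flat rate is already good enough. Otherwise we start from the mean prices of the relaxation and correct them. Among $L$ frequencies we find one at which the relaxation encodes the required corrections as phases, with little noise. We read off these phases in $H$ rounds of increasing precision. Where a phase is close to wrapping around, we protect the customers by discounting the item.

Scale the valuations so that $1\le\bar v_j\le1+\varepsilon$. Write $I_j=\{u,w\}$, with $u=w$ for a single item. For a vector $p$ indexed by items, put $\bar p_j=(p_u+p_w)/2$. For numbers $x_j$ indexed by customers, put $\operatorname{avg}x_j=\sum_j|I_j|x_j/\sum_j|I_j|$. In this section all revenues, including $\Pi$, are divided by $\sum_j|I_j|$. The flat rate 1 then earns 1, and prices $p$ earn $V-\operatorname{avg}\ell_j(\bar p_j)$, where
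$$V=\operatorname{avg}\bar v_j\le1+\varepsilon,\qquad \ell_j(x)=\begin{cases}\bar v_j-x&\text{if }x\le\bar v_j,\\ \bar v_j&\text{otherwise.}\end{cases}$$

**The relaxation.** For a finite set $Q$ of prices, the *basic SDP* [17] has a real unit vector $U_0$ and real vectors $U_{u,x}$ for $u\in I$ and $x\in Q$. The constraints are
$$\sum_{x\in Q}U_{u,x}=U_0,\qquad U_{u,x}\cdot U_{u,y}=0\ \ (x\ne y),\qquad U_{u,x}\cdot U_{w,y}\ge0\ \ \text{for each bundle }\{u,w\}. \tag{5}$$
For customer $j$, the numbers $U_{u,x}\cdot U_{w,y}$ form a probability distribution on pairs $(x,y)$, with marginals $\|U_{u,x}\|^2$ and $\|U_{w,y}\|^2$. Let $P_j=(x+y)/2$ under this distribution, and let $\eta_j=\mathbb E\,\ell_j(P_j)$. The SDP maximizes $V-\eta$, where $\eta=\operatorname{avg}\eta_j$.

We take for $Q$ a grid on $[0,3]$ of mesh at most $\varepsilon^2$. No winner buys an item priced above 3, so rounding optimal prices down into $Q$ costs at most $\varepsilon^2$. Solving the SDP to additive accuracy $\varepsilon^2$, we get a solution with
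$$\Pi\le V-\eta+2\varepsilon^2. \tag{6}$$
Let $\mu_u=\sum_xx\|U_{u,x}\|^2\ge0$ be the mean price of item $u$, so that $\mathbb EP_j=\bar\mu_j$. Put $D_j=P_j-\bar v_j$. If $D_j\le0$, then $|D_j|=\ell_j(P_j)$. If $D_j>0$, then $D_j\le2$ and $\ell_j(P_j)\ge1$. Therefore
$$\mathbb E|D_j|\le2\eta_j,\qquad\Pr[D_j>0]\le\eta_j. \tag{7}$$

**Choosing a frequency.** For $\omega\in\{1,2,4,\dots,2^{L-1}\}$, define
$$b_j(\omega)=\frac{\mathbb E\min\{1,\omega^2D_j^2\}+\Pr[D_j>0]}{\omega}.$$
For every real $x$, summing two geometric series gives $\sum_\omega\min\{1/\omega,\omega x^2\}\le4|x|$. By (7), $\sum_\omega b_j(\omega)\le10\eta_j$. We can therefore fix an $\omega\le\varepsilon^{-1/2}$ for which the numbers $b_j=b_j(\omega)$ satisfy
$$\operatorname{avg}b_j\le10\eta/L. \tag{8}$$

Call customer $j$ *regular* if $b_j\le\varepsilon/100$. For such a customer, let $\varphi_j=\mathbb E\,e^{\mathrm i\omega D_j}$. From $1-\cos x\le2\min\{1,x^2\}$ we get
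$$\operatorname{Re}\varphi_j\ge1-2\omega b_j\ge1/2 .$$
Since $\sin(\omega D_j)>0$ requires $D_j>0$ or $\omega|D_j|>1$, we have $\operatorname{Im}\varphi_j\le\omega b_j$. Also $|\operatorname{Im}\varphi_j|\le2\omega\eta_j$ by (7). The argument of $\varphi_j$ has the sign of $\operatorname{Im}\varphi_j$ and absolute value at most $2|\operatorname{Im}\varphi_j|$. Hence $d_j=(\arg\varphi_j)/\omega$ satisfies
$$d_j\le\varepsilon/50,\qquad|d_j|\le4\eta_j. \tag{9}$$
We will aim to correct $\bar\mu_j$ by $c_j=\bar v_j-\bar\mu_j+d_j$. By (7) and (9), $|c_j|\le6\eta_j$.

Create two *nodes* $u^+,u^-$ for each item $u$, with complex unit vectors
$$z_{u^\pm}=\sum_{x\in Q}e^{\pm\mathrm i\omega(x-\mu_u)/2}\,U_{u,x}.$$
A regular customer with bundle $\{u,w\}$ owns the *arcs* $(w^-,u^+)$ and $(u^-,w^+)$. We take the Hermitian inner product to be linear in its first argument. For either arc $(a,a')$, we have $\langle z_{a'},z_a\rangle=\mathbb E\,e^{\mathrm i\omega(P_j-\bar\mu_j)}$. This establishes the following.

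**Lemma 1.** *Each arc $(a,a')$ of a regular customer $j$ satisfies $\langle z_{a'},z_a\rangle=|\varphi_j|e^{\mathrm i\omega c_j}$, where $1-|\varphi_j|\le2\omega b_j$ and $|c_j|\le6\eta_j$.*

**Reading the phases.** We round by taking arguments of complex Gaussians, as in Goemans and Williamson [5]. We combine readings at successively halved periods, an idea familiar from phase estimation [12].

Let $T_H\in(\varepsilon/2,\varepsilon]$ be such that $2\pi/T_H$ is a power of two, and put $T_r=2^{H-r}T_H$ for $r=1,\dots,H$. Then $\varepsilon L/2\le T_1\le2\varepsilon L$. Each $t_r=2\pi/(\omega T_r)$ is a power of two and at least 1, hence an integer. By the Schur product theorem, the matrix with entries $\langle z_{a'},z_a\rangle^{t_r}$ is positive semidefinite.

In round $r$, independently of the other rounds, draw a circularly symmetric complex Gaussian vector $(Z_a)$ with $\mathbb E\,Z_{a'}\overline{Z_a}=\langle z_{a'},z_a\rangle^{t_r}$. For each node $a$, define $g_r(a)\in[0,T_r)$ by
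$$g_1(a)+\dots+g_r(a)\equiv\frac{T_r}{2\pi}\arg Z_a\pmod{T_r}.$$
Let $\sigma=\varepsilon/(100H)$, and call $a$ *marked* in round $r$ if $g_r(a)\notin[\sigma,T_r-\sigma)$. Set
$$h(a)=\sum_{r=1}^Hg_r(a),\qquad s(a)=\sum_{r:\ a\text{ is marked in round }r}T_r .$$
Both numbers lie in $[0,2T_1]$. Each $g_r(a)$ is uniform on $[0,T_r)$, so $\mathbb E\,s(a)=2\sigma H=\varepsilon/50$.

Fix an arc $(a,a')$ of a regular customer $j$. Define its error $e_r\in(-T_r/2,T_r/2]$ in round $r$ by
$$\frac{T_r}{2\pi}(\arg Z_{a'}-\arg Z_a)\equiv c_j+e_r\pmod{T_r}.$$
Let $\rho=|\varphi_j|^{t_r}$. By Lemma 1, $1-\rho\le2t_r\omega b_j=4\pi b_j/T_r$. Moreover, we can write
$$Z_{a'}=e^{2\pi\mathrm ic_j/T_r}\big(\rho Z_a+\sqrt{1-\rho^2}\,Z'\big),$$
where $Z'$ is a standard complex Gaussian independent of $Z_a$. Thus $2\pi e_r/T_r$ is the argument of $\rho+\sqrt{1-\rho^2}\,Z'/Z_a$.

If this argument exceeds $\tau\in(0,\pi)$ in absolute value, then $\sqrt{1-\rho^2}\,|Z'/Z_a|\ge\rho\sin(\tau/2)$. As $|Z'|^2$ and $|Z_a|^2$ are independent exponential variables, $\Pr[|Z'/Z_a|\ge x]=1/(1+x^2)$. The event therefore has probability at most
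$$\frac{1-\rho^2}{1-\rho^2+\rho^2\sin^2(\tau/2)}\le\frac{1-\rho^2}{\sin^2(\tau/2)}\le\frac{2\pi^2(1-\rho)}{\tau^2}.$$
Substituting $\tau=2\pi x/T_r$, and then integrating the tail, we obtain for all $x>0$
$$\Pr[|e_r|>x]\le\frac{7b_jT_r}{x^2},\qquad\mathbb E\big[|e_r|\mathbf 1_{|e_r|>x}\big]\le\frac{14b_jT_r}{x}. \tag{10}$$

Put $e_0=-c_j$ and $\delta_r=e_r-e_{r-1}$, so that $\sum_r\delta_r=c_j+e_H$. Since $T_{r-1}=2T_r$ for $r\ge2$, the definitions give
$$g_r(a')-g_r(a)\equiv\delta_r\pmod{T_r}\qquad(r=1,\dots,H).$$
Say that the arc *wraps* in round $r$ if $g_r(a)+\delta_r\notin[0,T_r)$. If it does not wrap, then $g_r(a')-g_r(a)=\delta_r$. If it wraps and $|\delta_r|\le\sigma$, then $g_r(a')-g_r(a)=\delta_r\pm T_r$, and $a$ is marked in round $r$.

Say that the arc *fails* if $|e_H|>\varepsilon/50$, or if it wraps in some round with $|\delta_r|>\sigma$. For an arc that does not fail, summing over the rounds yields
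$$|h(a')-h(a)-c_j|\le\varepsilon/50+s(a). \tag{11}$$

It remains to bound the probability of failure. Multiplying the Gaussian vector of round $r$ by an independent uniform phase changes neither its law nor $e_r$. Hence $g_r(a)$ is uniform even conditionally on $e_r$ and all earlier rounds, and the conditional probability of wrapping is at most $|\delta_r|/T_r$. Furthermore,
$$|\delta_r|\mathbf 1_{|\delta_r|>\sigma}\le2|e_r|\mathbf 1_{|e_r|>\sigma/2}+2|e_{r-1}|\mathbf 1_{|e_{r-1}|>\sigma/2}.$$
By (10), the probability of wrapping with $|\delta_r|>\sigma$ is at most $168\,b_j/\sigma$ for $r\ge2$, and at most $56\,b_j/\sigma+2|c_j|/T_1$ for $r=1$. Also by (10), $\Pr[|e_H|>\varepsilon/50]=O(b_j/\varepsilon)$. In total, the arc fails with probability
$$O\Big(\frac{H^2b_j}{\varepsilon}+\frac{\eta_j}{\varepsilon L}\Big).$$

Call a customer *good* if she is regular and none of her arcs fails. An irregular customer has $100b_j/\varepsilon>1$. So for every $j$, the last display also bounds the probability that $j$ is not good. Averaging and using (8), we have proved the next lemma.

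**Lemma 2.** *The arcs of every good customer satisfy (11), and for an absolute constant $C_1\ge1$,*
$$\operatorname{avg}\Pr[j\text{ is not good}]\le\frac{C_1H^2\eta}{\varepsilon L}.$$

**Setting the prices.** Let $\gamma=9\varepsilon L<1$, and define
$$p'_u=\mu_u+h(u^+)-h(u^-)-s(u^-)-\varepsilon/25,\qquad p_u=(1-\gamma)p'_u+\gamma .$$
Since $p'_u\ge-4T_1-\varepsilon/25\ge-\gamma$, the prices $p_u$ are nonnegative.

For a customer with bundle $\{u,w\}$, let $S_j=s(u^-)+s(w^-)$, so that $\mathbb E\,S_j=\varepsilon/25$. If she is good, averaging (11) over her two arcs gives
$$\big|\bar p'_j+S_j/2+\varepsilon/25-\bar v_j-d_j\big|\le\varepsilon/50+S_j/2 .$$
By (9), it follows that $0\le\bar v_j-\bar p'_j\le4\eta_j+3\varepsilon/50+S_j$. Now
$$\bar v_j-\bar p_j=(1-\gamma)(\bar v_j-\bar p'_j)+\gamma(\bar v_j-1).$$
So she wins under $p$, and $\ell_j(\bar p_j)\le4\eta_j+3\varepsilon/50+S_j+\gamma\varepsilon$. For every other customer, $\ell_j(\bar p_j)\le2$. Lemma 2 gives
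$$\mathbb E\operatorname{avg}\ell_j(\bar p_j)\le4\eta+\frac\varepsilon{10}+9\varepsilon^2L+\frac{2C_1H^2\eta}{\varepsilon L}. \tag{12}$$

The algorithm returns the better of $p$ and the flat rate 1. Let $R\ge1$ be its expected revenue, and put $\eta_0=\varepsilon^2L/(10C_1H^2)$.

- If $\eta\le\eta_0$, the right side of (12) is at most $\varepsilon/2$ for small $\varepsilon$. Then $\Pi\le V\le R+\varepsilon/2\le(1+\varepsilon/2)R$.
- If $\eta>\eta_0$, then (6) gives $\Pi\le(1+\varepsilon+2\varepsilon^2-\eta_0)R$.

We have $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, and $L/H^2\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, both factors are therefore at most $1+\ln(1+\varepsilon)-\eta_0/2$. This proves the main result of the section.

**Theorem 2.** *There are constants $c_0,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$. Bundle pricing with bundles of at most two items and inhomogeneity at most $\alpha=1+\varepsilon$ has a randomized polynomial time algorithm with guarantee*
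$$1+\ln\alpha-c_0\,\frac{\varepsilon^2\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}.$$

## 4 Inapproximability for bundles of two items

We now show that Theorem 2 is optimal up to the doubly logarithmic factor. We use the following case of Raghavendra's theorem [17].

> Let $Q$ be a finite domain and $\mathcal F$ a finite set of payoff functions $Q^2\to[0,1]$. An instance applies functions from $\mathcal F$ to pairs of variables, with weights summing to 1, and asks for an assignment of maximum weighted payoff. Suppose that some instance has optimum at most $s$, while its basic SDP (5) has a solution with expected payoff at least $c$. Assume the UGC. Then for every $\delta>0$, it is NP-hard to distinguish instances with optimum at least $c-\delta$ from instances with optimum at most $s+\delta$.

It thus suffices to find one instance with a large integrality gap. We show that the cycle of Example 1 is such an instance already for $K=O(\log k)$. The SDP solution mixes increments of many scales, as do the gap instances for MAXIMUM ACYCLIC SUBGRAPH in [9]. Here the scales are weighted so that the mean increment stays bounded.

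**Theorem 3.** *Assume the UGC. There are constants $C_0,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$. Bundle pricing with bundles of at most two items and inhomogeneity at most $\alpha=1+\varepsilon$ is NP-hard to approximate within*
$$1+\ln\alpha-C_0\,\varepsilon^2\log(1/\varepsilon),$$
*even if there are only two distinct average valuations.*

*Proof.* In this proof, let
$$k=\lceil1/\varepsilon\rceil,\qquad q=k+2,\qquad L=\lfloor\log_2q\rfloor,\qquad K=40L .$$
For small $\varepsilon$ we have $L\ge4$ and $4K<k$. Consider Example 1 with these parameters, whose optimum is $Kk(k+K)$.

*A random increment.* Let $\xi$ take the value $1+2^d$ with probability $2^{-d}/L$, for $d=0,\dots,L-1$, and the value 1 otherwise. Then
$$\Pr[\xi=1]\ge1/2,\qquad\mathbb E\,\xi=2,\qquad1\le\xi<q .$$
For $\omega\in\mathbb Z_q$, let $\rho_\omega=\mathbb E\,e^{2\pi\mathrm i\omega\xi/q}$. We claim that $\rho_\omega$ lies in the convex hull $\mathcal P$ of the $K$-th roots of unity.

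This is clear for $\omega=0$. Otherwise write $\rho=\rho_\omega=\mathbb E\,e^{\mathrm i\theta\xi}$ with $2\pi/q\le|\theta|\le\pi$. Let $d\ge0$ be the largest integer with $2^d|\theta|\le\pi$. Then $d\le L-1$ and $\cos(2^d\theta)\le0$. For an independent copy $\xi'$ of $\xi$, the event $\{\xi,\xi'\}=\{1,1+2^d\}$ has probability at least $2^{-d}/L$. Hence
$$1-|\rho|^2=\mathbb E\big[1-\cos(\theta(\xi-\xi'))\big]\ge\frac{2^{-d}}L\ge\frac{|\theta|}{\pi L}\ge\frac{|1-\rho|}{2\pi L}, \tag{13}$$
where the last step uses $|1-\rho|\le|\theta|\,\mathbb E\,\xi$.

Write $\rho=1-t\zeta$ with $t>0$ and $|\zeta|=1$, and put $\kappa=1/(4\pi L)$. Since $1-|\rho|^2=t(2\operatorname{Re}\zeta-t)$, inequality (13) says that $2\operatorname{Re}\zeta\ge t+2\kappa$. Let $t'=\max\{t,\kappa\}$ and $\rho'=1-t'\zeta$. Using $K\ge4\pi^2L$, we find
$$1-|\rho'|^2=t'(2\operatorname{Re}\zeta-t')\ge\kappa^2\ge\sin^2(\pi/K).$$
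So $|\rho'|$ is at most the inradius $\cos(\pi/K)$ of $\mathcal P$, and $\rho'\in\mathcal P$. As $\rho$ lies on the segment from 1 to $\rho'$, the claim follows.

*The SDP solution.* By the claim, there are numbers $\lambda_{\omega,s}\ge0$ with
$$\sum_{s\in\mathbb Z_K}\lambda_{\omega,s}=1,\qquad\sum_{s\in\mathbb Z_K}\lambda_{\omega,s}e^{2\pi\mathrm is/K}=\rho_\omega,\qquad\lambda_{0,0}=1 .$$
For $r\in\mathbb Z_K$ and $x\in\{0,\dots,k+1\}$, define $Y_{r,x}\in\mathbb C^{\mathbb Z_q\times\mathbb Z_K}$ by
$$Y_{r,x}(\omega,s)=\frac{\sqrt{\lambda_{\omega,s}}}{q}\,e^{2\pi\mathrm i(rs/K-\omega x/q)}.$$
By orthogonality of the characters of $\mathbb Z_q$, the sum $\sum_xY_{r,x}$ is the unit vector at coordinate $(0,0)$ for every $r$, and
$$\langle Y_{r,y},Y_{r,x}\rangle=\frac{\mathbf 1_{x=y}}q,\qquad\langle Y_{r+1,y},Y_{r,x}\rangle=\frac{\Pr[x+\xi\equiv y\ (\mathrm{mod}\ q)]}q .$$
These inner products are real. They are therefore preserved when we regard the vectors as real vectors of twice the dimension.

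Let $Q$ be the set of multiples of $1/B$ in $[0,k+1]$, for a large integer $B$. Set
$$U_{a_r,x}=U_{b_r,\,k+1-x}=Y_{r,x}\qquad(x=0,\dots,k+1),$$
and let the vectors for non-integral prices be zero. This is a feasible solution of (5).

In this solution a high customer always faces the price $k+1$, so the loss on her is zero. A low customer faces the price $x+(k+1-y)$, where $x$ is uniform and $y=(x+\xi)\bmod q$. If $x+\xi<q$, she wins and the loss is $\xi-1$. The opposite event has probability $\mathbb E\,\xi/q=2/q$, and the loss is then at most $k$. So the expected loss on each of the $K^2$ low customers is at most 3. The ratio of the SDP value to the optimum is thus at least
$$\Gamma=\frac{Kk(k+K+1)-3K^2}{Kk(k+K)}=1+\frac{k-3K}{k(k+K)}>1+\frac1k-\frac{4K}{k^2}\ge1+\varepsilon-(4K+1)\varepsilon^2. \tag{14}$$

*From the gap to hardness.* Apply Raghavendra's theorem on the domain $Q$ with the two payoff functions
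$$f_v(x,y)=\frac{x+y}{k+1}\,\mathbf 1_{x+y\le v},\qquad v\in\{k,k+1\}.$$
The construction above provides constants $c>s>0$, independent of $B$, with $c/s=\Gamma$.

We turn the resulting hard instances into pricing instances whose items are the variables. First replace the weights by polynomially bounded multiplicities, changing the average payoff of each assignment by at most $\delta$. An application of $f_v$ to two distinct variables becomes a customer for that pair, with valuation $v$. An application of $f_v$ to a repeated variable becomes two customers for that item, each with valuation $v/2$. All average valuations are $k/2$ or $(k+1)/2$, so the inhomogeneity is at most $1+1/k\le1+\varepsilon$.

For prices in $Q$, the revenue is proportional to the average payoff. Rounding arbitrary nonnegative prices down into $Q$ keeps every winner and lowers each payoff by at most $2/B$. So the pricing problem is NP-hard to approximate within any factor below
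$$\frac{c-2\delta}{s+2\delta+2/B}.$$
For small $\delta$ and large $B$, this exceeds the right side of (14). The theorem follows because $K=O(\log(1/\varepsilon))$ and $\ln\alpha\le\varepsilon$. $\square$

## 5 Conclusions

Under the UGC and unless P = NP, the coefficient of $\ln\alpha$ in the guarantee of [7] cannot be lowered, even on the highway. For bundles of at most two items and fixed $\alpha=1+\varepsilon$ close to 1, the guarantee can be improved, but under the same assumptions only by $O(\varepsilon^2\log(1/\varepsilon))$ in deterministic polynomial time, and likewise in randomized polynomial time unless NP $\subseteq$ BPP. We have not closed the gap of $(\log\log(1/\varepsilon))^2$ between Theorems 2 and 3. Our bounds also leave open the exact threshold for two-item bundles when $\alpha$ is not close to 1.
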